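# ON THE BASINS OF NON-OPTIMAL ANCHORS IN NEWTON'S METHOD FOR THE FERMAT-WEBER LOCATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton's method with the Armijo rule is known to solve the Fermat-Weber problem when it is started below the objective values of all anchor points. We ask what happens from other starting points. For every instance with non-collinear anchors and all admissible parameters of the (monotone) Armijo rule, we prove that every non-optimal anchor attracts a set of positive volume, and we compute the exact density of this set at the anchor. If the backtracking factor exceeds the Armijo constant, then even the boundary of this set has positive volume. In contrast, Newton's method with exact line search solves the planar problem from almost every starting point.

**Key Words:** Fermat-Weber location problem, Newton method, Armijo rule, basin of attraction, exact line search

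## 1 Introduction

Let $a_1,\dots,a_m\in\mathbb R^n$ be distinct anchor points with weights $\omega_i>0$. The *Fermat-Weber problem* is

$$\min_x\ f(x):=\sum_{i=1}^m\omega_i\|x-a_i\|. \tag{1}$$

We always assume that the anchors are not collinear, so $n\ge2$ and (1) has a unique solution $x^*$.

Görner and Kanzow [8] observed that the nonsmoothness of (1) can be dealt with in the initialization. Unless the best anchor is optimal, one descent step from it enters a level set which contains no anchor. There, Newton's method with the Armijo rule converges to $x^*$, ultimately at a quadratic rate. One may wonder whether this initialization merely guards against a null set of accidents. After all, $f$ is strongly convex on bounded sets and analytic outside a finite set.

For Weiszfeld's method, the corresponding question has a long history. Kuhn [10] showed that this method fails only if an iterate lands exactly on an anchor. His claim that only countably many starting points do so was discussed and corrected in [6, 5, 3]; see also the survey [2]. The Newton-type methods in [14, 4, 11] are modified so as to cope with the anchors, and we know of no description of the bad starting points of the unmodified method.

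Failures of line search methods are known for other functions. Mascarenhas [12] and Jarre and Toint [9] construct smooth examples in which Newton's method approaches a non-stationary point. Wolfe [15] gives a nonsmooth convex example for steepest descent. Closest in spirit to our work, Asl and Overton [1] prove that the gradient method with an Armijo-Wolfe line search stalls at the kink of a certain piecewise linear function if the Armijo constant is above a threshold. Slightly below it, they observe numerically a complicated set of bad starting points.

We show that Newton's method for (1) fails without any special construction and without any threshold. Let $a_j$ be a non-optimal anchor, and let $R_j$ be the gradient at $a_j$ of the sum of the other terms of $f$. The proportion of starting points in a small ball around $a_j$ from which the iterates converge to $a_j$, without ever landing on an anchor, tends to the normalized measure of the spherical zone

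$$\{u:\ \|u\|=1,\ |R_j^Tu|<\omega_j\}.$$

This measure is always positive. At a vertex of an equilateral triangle with equal weights, it is about $0.39$. It follows that the level used in [8] cannot be raised at all, even if a null set of failures is tolerated. If the backtracking factor exceeds the Armijo constant, as it does for step halving, we also show that the boundary of the basin has positive volume. For $n=2$, the stepsize rule is responsible for these effects: with exact line search, the bad starting points form a null set.

Section 2 states the algorithm and describes one step near an anchor. Section 3 studies a one-dimensional model of the iteration. The results on the Armijo rule are proved in Section 4, and exact line search is treated in Section 5. Section 6 lists some open questions.

Notation: $\mathbb S$ is the Euclidean unit sphere and $\mu$ its normalized surface measure. We write $f'(x;y)$ for the directional derivative, $s_+:=\max\{s,0\}$, and $s\asymp t$ if $s/t$ lies between two positive constants. The set of anchors is $A$.

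## 2 Preliminaries

For $x\notin A$, the Hessian

$$\nabla^2f(x)=\sum_{i=1}^m\frac{\omega_i}{\|x-a_i\|^3}\Big(\|x-a_i\|^2I-(x-a_i)(x-a_i)^T\Big) \tag{2}$$

is positive definite because the anchors are not collinear, cf. [8]. Hence the Newton direction $d(x):=-\nabla^2f(x)^{-1}\nabla f(x)$ is analytic on $\mathbb R^n\setminus A$. An anchor $a_j$ is non-optimal if and only if

$$\|R_j\|>\omega_j,\qquad\text{where}\quad R_j:=\sum_{i\ne j}\omega_i\frac{a_j-a_i}{\|a_j-a_i\|},$$

see [2]. We study the method of [8] with a free starting point and zero tolerance.

**Algorithm 2.1.** *(Newton's Method with the Armijo Rule)*

(S.0) Choose $x^0\in\mathbb R^n$, $\rho\in(0,1)$, $\sigma\in(0,1/2)$, and set $k:=0$.

(S.1) If $x^k\in A\cup\{x^*\}$: STOP.

(S.2) Let $t_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ such that $x=x^k$ satisfies
$$f(x+td(x))\le f(x)+\sigma t\nabla f(x)^Td(x). \tag{3}$$

(S.3) Set $x^{k+1}:=x^k+t_kd(x^k)$, increase $k$ by one, and return to (S.1).

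The *basin* $\mathcal B_j$ of $a_j$ is the set of all $x^0$ for which the sequence is infinite and converges to $a_j$. It is a Borel set. In the variant with *exact line search*, $t_k$ minimizes $f(x^k+td(x^k))$ over $t\ge0$.

**Proposition 2.2.** *With either stepsize rule, every infinite sequence of iterates converges to $x^*$ or to an anchor.*

*Proof.* The iterates stay in a compact convex level set. On this set, replace the denominators in (2) by a common upper bound. The resulting matrix is continuous and positive definite, also at the anchors. Hence $f$ is strongly convex on the level set, with some modulus $\alpha>0$. Both rules therefore give
$$f(x^k)-f(x^{k+1})\ge\sigma\alpha\|x^{k+1}-x^k\|^2,$$
so $x^{k+1}-x^k\to0$. Near a point outside $A\cup\{x^*\}$, some fixed power of $\rho$ satisfies (3), and both rules reduce $f$ by a fixed amount. Thus all accumulation points lie in the finite set $A\cup\{x^*\}$. Since the steps tend to zero, there is only one. □

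We now fix a non-optimal anchor $a_j$. After a translation and a scaling of the weights, we may assume $a_j=0$ and $\omega_j=1$. Then
$$f(x)=\|x\|+h(x),$$
where $h$ is analytic near $0$, the vector $R:=\nabla h(0)$ satisfies $\|R\|>1$, and $H:=\nabla^2h(0)$ is positive definite by non-collinearity. We write $\mathcal B:=\mathcal B_j$ and

$$F(x):=f(x)-f(0)=f'(0;x)+O(\|x\|^2),\qquad f'(0;x)=\|x\|+R^Tx. \tag{4}$$

We say that $x^0$ *escapes* if $F(x^k)<0$ for some $k$. Such a point is not in $\mathcal B$. For $u\in\mathbb S$, put

$$\gamma(u):=1+R^Tu,\quad \beta(u):=u^THu,\quad \lambda(u):=\frac{\gamma(u)}{\beta(u)},\quad b(u):=\gamma(u)-\frac{1-\sigma}{2}\gamma(u)^2 .$$

The next lemma shows that, close to the anchor, the Newton direction is radial up to a term of order $\|x\|$.

**Lemma 2.3.** *There are analytic functions $\Lambda(r,u)\in\mathbb R$ and $W(r,u)\perp u$, defined for $u\in\mathbb S$ and small $|r|$, such that*
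$$d(ru)=-\Lambda(r,u)\,u+rW(r,u)\quad\text{for } r>0,$$
$$\Lambda(0,u)=\lambda(u),\qquad W(0,u)=\lambda(u)Hu-u-R. \tag{5}$$

*Proof.* Let $P:=I-uu^T$, so that $\nabla^2f(ru)=P/r+\nabla^2h(ru)$. The substitution $d=(uu^T+rP)y$ turns the Newton equation into
$$\big(P+\nabla^2h(ru)(uu^T+rP)\big)y=-u-\nabla h(ru).$$
At $r=0$, the matrix is $P+Huu^T$, which is nonsingular since $u^THu>0$. Hence $y$ is analytic in $(r,u)$. Set $\Lambda:=-u^Ty$ and $W:=Py$. At $r=0$, the equation reads $W-\Lambda Hu=-u-R$. Multiplication by $u^T$ gives $\Lambda=\lambda(u)$, and (5) follows. □

**Lemma 2.4.** *Let $u\in\mathbb S$ satisfy $\gamma(u)>0$.*

*(a) If $b(u)>0$, there is a smooth function $\tau(r,v)$ near $(0,u)$ with $\tau(0,v)=\beta(v)/b(v)$ such that, at $x=rv$ with $r>0$, a stepsize $t>0$ satisfies (3) if and only if*
$$t\le\bar t(x):=r\,\tau(r,v).$$

*(b) If $b(u)\le0$, then $ru$ escapes for all small $r>0$.*

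*Proof.* For $x=rv$ and $t=r\tau$, we have $x+td(x)=ry$ with $y=(1-\tau\Lambda)v+r\tau W$. The difference of the two sides of (3), divided by $r$, is
$$\|y\|-1+\frac{h(ry)-h(rv)}{r}-\sigma\tau\big(v+\nabla h(rv)\big)^T(-\Lambda v+rW).$$
This expression extends continuously to $r=0$, and smoothly where $y\ne0$. Its value at $r=0$ is
$$2(\tau\lambda-1)_+-(1-\sigma)\tau\lambda\gamma=\max\{-(1-\sigma)\tau\lambda\gamma,\ 2(\tau b/\beta-1)\}.$$

If $b>0$, it has a simple zero at $\tau=\beta/b$, where $\tau\lambda>1$. Statement (a) follows from the implicit function theorem and the convexity of $f$ along the search line.

If $b\le0$, it is negative for every $\tau>0$. Hence the first stepsize satisfies $t_0/r\to\infty$ as $r\to0$. Then (3) gives $F(x^1)\le O(r)-\sigma t_0(\gamma\lambda+O(r))<0$. □

## 3 A One-Dimensional Model

Fix a direction $u$ and put $z:=R^Tu$. If we ignore the higher-order terms in Lemmas 2.3 and 2.4, the iterates remain on the line $\mathbb Ru$. In the coordinate $y$ defined by $x=yu/\beta(u)$, they move as follows. For $e\in\{+1,-1\}$, let
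$$\gamma_e:=1+ez,\qquad b_e:=\gamma_e-\tfrac{1-\sigma}{2}\gamma_e^2 .$$
A *letter* is a pair $(e,\ell)$ with $\ell\in\mathbb Z$. Its *cell* and the model map $T$ are given by
$$C(e,\ell):=\{y:\ \rho^\ell b_e\le ey<\rho^{\ell-1}b_e\},\qquad T(y):=y-e\rho^\ell\gamma_e\quad\text{for }y\in C(e,\ell).$$

First let $|z|<1$. Then $0<b_e<\gamma_e$, and the cells partition $\mathbb R\setminus\{0\}$. The function $\varphi(y):=|y|+zy$ is comparable to $|y|$. For $y$ in the closure of $C(e,\ell)$ and $t=\rho^\ell$, we have

$$\varphi(y-et\gamma_e)=\varphi(y)-t\gamma_e^2+2(t\gamma_e-|y|)_+\le\varphi(y)-\sigma t\gamma_e^2\le(1-\sigma\rho)\varphi(y). \tag{6}$$

So the model always approaches the anchor. The true iteration, however, can turn sharply and escape if one step lands extremely close to the anchor. To show that this is rare, we count the possible sequences of letters.

Let $J:=[-b_-/\rho,\ b_+/\rho]$, which is the closure of the union of the cells with $\ell\ge0$. A *word of depth* $q\ge1$ is a possibly empty sequence
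$$w=(e_0,\ell_0),\dots,(e_{k-1},\ell_{k-1})\quad\text{with }\ell_0\ge0\text{ and all }\ell_i<q.$$
Let $I(w)$ be the set of all $y_0$ for which the numbers $y_{i+1}:=y_i-e_i\rho^{\ell_i}\gamma_{e_i}$ satisfy

$$y_i\in\overline{C(e_i,\ell_i)}\quad(0\le i<k),\qquad y_k\in\rho^qJ. \tag{7}$$

Thus $I(w)$ is an intersection of $k+1$ compact intervals of positive length. Let $\mathcal W_q$ be the set of words of depth $q$ with $I(w)\neq\emptyset$. By (6), its cardinality $N_q$ is finite. The intervals $I(w)$, $w\in\mathcal W_q$, cover $J$ and have disjoint interiors.

The following count is an elementary case of the principle that the number of branches of an interval map grows like its variation, cf. [13].

**Lemma 3.1.** *There is a countable set $Z$ such that the following holds for $z\in(-1,1)\setminus Z$. Every nonempty $I(w)$ has positive length, and there is a depth $q$ with*
$$\rho^{-q}\ge4\qquad\text{and}\qquad N_q\le\rho^{-9q/8}.$$

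*Proof.* If $I(w)$ is a single point, then two different constraints in (7) are attained at endpoints. Hence $y_i=e\rho^{a}b_e$ and $y_{i'}=e'\rho^{a'}b_{e'}$ for some $i<i'$, signs $e,e'$ and integers $a,a'$. By (6), we have $y_i\ne y_{i'}$, so $(e,a)\ne(e',a')$. Moreover,
$$e\rho^ab_e-e'\rho^{a'}b_{e'}=\sum_{\nu=i}^{i'-1}e_\nu\rho^{\ell_\nu}\gamma_{e_\nu}.$$
This is a quadratic equation in $z$ with leading coefficient $-\frac{1-\sigma}{2}(e\rho^a-e'\rho^{a'})\neq0$. There are countably many such equations. Let $Z$ be the set of their roots.

Now let $z\notin Z$. Choose $q_0$ with $\rho^{-q_0}\ge4$, and let $\eta_0>0$ be the least length of $I(w')$ for $w'\in\mathcal W_{q_0}$. Cut a word in $\mathcal W_{(j+1)q_0}$ before its first letter with $\ell\ge jq_0$, or at its end if there is none. The first part is a word $w\in\mathcal W_{jq_0}$. After subtracting $jq_0$ from its exponents, the second part is a word $w'\in\mathcal W_{q_0}$. The interval $\rho^{jq_0}I(w')$ meets a translate of $I(w)$ that depends only on $w$. For given $w$, this leaves at most $2+|I(w)|/(\eta_0\rho^{jq_0})$ choices of $w'$. Summing over $w$ gives
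$$N_{(j+1)q_0}\le2N_{jq_0}+\frac{|J|}{\eta_0}\rho^{-jq_0}.$$
Hence $N_{jq_0}=O(\rho^{-jq_0})$, and we can take $q=jq_0$ with $j$ large. □

For $z>1$, a step across the anchor leads to a value below $f(0)$. Such a step almost always occurs.

**Lemma 3.2.** *Let $z>1$ and $b_+>0$, and consider $T$ on $(0,\infty)$. Almost every $y>0$ becomes negative after finitely many steps, passing only through interiors of cells.*

*Proof.* Only countably many orbits meet zero or an endpoint of a cell. It remains to show that the set $S$ of points whose iterates all stay positive is null.

Let $y_0\in S$ and $y_k:=T^k(y_0)\in C(+1,\ell_k)$. Then $y_{k+1}\le(1-\rho)y_k$, so $\ell_k$ is nondecreasing and tends to infinity. Fix $k$, let $0<\xi<\rho^{\ell_k}(\gamma_+-b_+)$, and put $\tilde y_i:=y_i-y_{k+1}-\xi$. For $i\le k$, we have
$$\rho^{\ell_i}b_+<\rho^{\ell_i}\gamma_+-\xi\le\tilde y_i<y_i.$$
Thus $\tilde y_0$ visits the same cells as $y_0$ up to index $k$, and $T^{k+1}(\tilde y_0)=-\xi$. So $S$ misses an interval of length $\asymp y_k$ within distance $y_k$ of $y_0$. Consequently, $S$ contains no Lebesgue density point. □

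The last lemma of this section is needed only for the result on the boundary of the basin.

**Lemma 3.3.** *Let $\sigma<\rho$, and let $z>-1$ be sufficiently close to $-1$. Then $b_-<\rho\gamma_-$, and every open interval contains a point that reaches zero after finitely many steps, passing only through interiors of cells.*

*Proof.* As $z\to-1$, we have $\gamma_+\to0$, $b_+/\gamma_+\to1$ and $b_-/\gamma_-\downarrow\sigma$. We may therefore assume that $\gamma_+\le1$, that $\sigma\gamma_-\le b_-<\rho\gamma_-$, and that each point $\rho^\ell\gamma_+$ is interior to $C(+1,\ell)$. These points are zeros of $T$. For $y<0$, we have $0<T(y)\le|y|/\sigma$. In particular, it suffices to consider positive intervals.

We measure intervals by $\mathcal L(U):=\int_Udy/|y|$. Suppose that an open interval $U\subset(0,\infty)$ contains no point of the required kind. Then it lies between consecutive zeros of $T$, so $\mathcal L(U)\le\log(1/\rho)$. After removal of at most one cell endpoint, it consists of intervals $U_1$ and $U_2$, possibly empty, each inside one cell, such that
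$$0<T(y)\le(1-\rho)y\ \text{ on }U_1,\qquad 0<-T(y)\le(\gamma_+/b_+-1)y\le\gamma_+y\ \text{ on }U_2.$$
Moreover, $\mathcal L(U_2)\le\log(\gamma_+/b_+)\le\gamma_+$.

The positive interval $U_1':=T(U_1)$ satisfies $\mathcal L(U_1')\ge\mathcal L(U_1)/(1-\rho)$. The negative interval $T(U_2)$ contains a whole cell or meets at most two cells. Applying $T$ to its largest part inside one cell gives a positive open interval $U_2'$ with
$$\mathcal L(U_2')\ge\sigma\min\Big\{\frac{\mathcal L(U_2)}{2\gamma_+},\ \log\frac1\rho\Big\}\ge\frac{c}{\gamma_+}\mathcal L(U_2),\qquad c:=\sigma\min\Big\{\frac12,\ \log\frac1\rho\Big\}.$$
Hence one of $U_1',U_2'$ has size at least $\mathcal L(U)/(1-\rho+\gamma_+/c)$, and it again contains no point of the required kind. If $\gamma_+<c\rho$, repeating this argument contradicts the bound $\log(1/\rho)$. □

## 4 Basins of Attraction

We return to Algorithm 2.1. Until Proposition 4.4, we fix $u\in\mathbb S$ with $z=R^Tu\in(-1,1)\setminus Z$, write $\beta:=\beta(u)$, and consider the starting points
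$$x^0=ru,\qquad 0<r\le\delta,$$
with $\delta$ sufficiently small. Constants may depend on $f,u,\rho,\sigma$, but not on $\delta$, $r$ or the iteration index.

We represent the iterates as $x^k=s_kv_k$ with $s_k\in\mathbb R\setminus\{0\}$ and $v_k\in\mathbb S$, beginning with $s_0=r$ and $v_0=u$. The letter $(e_k,\ell_k)$ of step $k$ is defined by $e_k:=\operatorname{sgn}s_k$ and $t_k=\rho^{\ell_k}$. Let $\Lambda_k,W_k$ be the values of $\Lambda,W$ at $(|s_k|,e_kv_k)$. By Lemma 2.3,

$$x^{k+1}=p_kv_k+t_k|s_k|W_k,\qquad p_k:=s_k-e_kt_k\Lambda_k. \tag{8}$$

We call step $k$ *tame* if $|p_k|\ge t_k^{5/4}$. In this case we continue the representation by

$$\zeta_k:=\frac{t_k|s_k|}{p_k}W_k,\qquad s_{k+1}:=p_k\sqrt{1+\|\zeta_k\|^2},\qquad v_{k+1}:=\frac{v_k+\zeta_k}{\|v_k+\zeta_k\|}. \tag{9}$$

We follow a run only up to and including its first step that is not tame. A radius $r$ is called *tame* if all its steps are tame.

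**Lemma 4.1.** *There are constants $C$ and $\chi\in(0,1)$ such that, if the steps before $K$ are tame, then*
$$t_k\asymp|s_k|,\qquad t_k\le C\chi^{k-i}t_i,\qquad\|v_k-u\|\le C\delta^{3/4}\qquad(0\le i\le k\le K).$$
*Furthermore, $s_{k+1}=p_k+O(t_k^2)$ for $k<K$, and for $k\le K$ we have*

$$t_k\le\bar t(x^k)=\big(1+O(\delta^{3/4})\big)\frac{\beta|s_k|}{b_{e_k}}<\frac{t_k}{\rho},\qquad \beta p_k=\beta s_k-e_kt_k\gamma_{e_k}+O(\delta^{3/4}t_k). \tag{10}$$

*In particular, $ru\in\mathcal B$ for every tame radius $r$.*

*Proof.* By (4) and Lemmas 2.3 and 2.4, there is $\varepsilon>0$ such that
$$F(sv)\asymp|s|,\qquad \bar t(sv)\asymp|s|,\qquad \bar t(sv)<1,\qquad-\nabla f(sv)^Td(sv)\asymp1$$
whenever $0<|s|\le\varepsilon$ and $\|v-u\|\le\varepsilon$. While the iterates are in this region, we have $t_k\asymp|s_k|$, and (3) gives $F(x^{k+1})\le\chi F(x^k)$ for a fixed $\chi\in(0,1)$. This proves the geometric decay.

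A tame step from this region satisfies $0<|s_{k+1}|\le Ct_k$ and $\|v_{k+1}-v_k\|\le\|\zeta_k\|\le Ct_k^{3/4}$. These angular changes sum to $O(\delta^{3/4})$. For small $\delta$, induction shows that the iterates do not leave the region. The remaining estimates follow from (8), (9) and Lemmas 2.3 and 2.4. □

A *cylinder* is the set of all $r\in(0,\delta]$ that produce a given finite initial part of the sequence $e_0,\ell_0,e_1,\ell_1,\dots$. Prescribing $e_{k+1}$ includes the requirement that step $k$ is tame.

**Lemma 4.2.** *Every cylinder is an interval. If it prescribes $e_K$, then all difference quotients of $r\mapsto s_K$ on it lie in $[1/2,2]$. If it prescribes $\ell_K$, the same holds for $r\mapsto p_K$.*

*Proof.* Take $r,\tilde r$ in a cylinder that prescribes $e_K$, and mark the quantities of the second run by a tilde. Put
$$D_k:=s_k-\tilde s_k,\qquad V_k:=\|v_k-\tilde v_k\|,\qquad\Delta:=|D_0|.$$
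For $k<K$, both runs use the same stepsize $t_k$. Since $\Lambda$ is Lipschitz continuous,

$$|p_k-\tilde p_k-D_k|\le Ct_k(|D_k|+V_k). \tag{11}$$

Both $|p_k|$ and $|\tilde p_k|$ lie in $[t_k^{5/4},Ct_k]$. The Lipschitz continuity of $W$ therefore gives
$$\|\zeta_k\|,\|\tilde\zeta_k\|\le Ct_k^{3/4},\qquad\|\zeta_k-\tilde\zeta_k\|\le Ct_k^{-1/2}(|D_k|+t_kV_k).$$
Normalization is nonexpansive outside the open unit ball, and $\zeta_k\perp v_k$. Hence (9) and (11) imply
$$V_{k+1}\le V_k+Ct_k^{-1/2}(|D_k|+t_kV_k),\qquad|D_{k+1}-D_k|\le Ct_k(|D_k|+V_k).$$

Suppose that $|D_i|+t_iV_i\le2\Delta$ for all $i\le k$. This holds for $k=0$ because $V_0=0$. By the geometric decay of the stepsizes, we obtain for $i\le k$
$$V_{i+1}\le C\Delta\sum_{\nu\le i}t_\nu^{-1/2}\le C\Delta t_i^{-1/2},\qquad\text{hence}\qquad t_{i+1}V_{i+1}\le C\Delta t_i^{1/2}.$$
Summing the increments of $D_i$ now yields

$$|D_{k+1}-D_0|+t_{k+1}V_{k+1}\le C\delta^{1/2}\Delta. \tag{12}$$

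For small $\delta$, this closes the induction and proves the statement on $s_K$. If $\ell_K$ is prescribed, then (11) also holds for $k=K$, which proves the statement on $p_K$.

By (12) and Lemma 2.4(a),
$$\bar t(x^K)-\bar t(\tilde x^K)=\big(e_K\beta/b_{e_K}+O(\delta^{1/2})\big)D_0.$$
So $\bar t(x^K)$ is monotone in $r$ on a cylinder that prescribes $e_K$. Prescribing $\ell_K$ restricts this monotone function to an interval, and prescribing $e_{K+1}$ then restricts the monotone function $p_K$ to a half-line. By induction, all cylinders are intervals. □

Next, we cut the sequence of letters into blocks. Take $q$ from Lemma 3.1, and let $L$ be the largest integer with $2\beta\delta\le\rho^{L-1}b_+$. Then $\rho^L\asymp\delta$, and $\ell_0\ge L$ by (10). Put $L_j:=L+jq$, and let $k_j$ be the first index $k$ with $\ell_k\ge L_j$. *Block $j$* is the sequence
$$(e_k,\ \ell_k-L_j),\qquad k_j\le k<k_{j+1}.$$
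If $k_j$ exists but $k_{j+1}$ does not, the block runs up to and including the first step that is not tame, and we call it *incomplete*.

**Lemma 4.3.** *All blocks belong to a finite list independent of $\delta,r,j$. If block $j$ is complete, it is a word $w\in\mathcal W_q$, and $\beta s_{k_j}/\rho^{L_j}$ has distance $O(\delta^{3/4})$ from $I(w)$.*

*Proof.* Within block $j$, Lemma 4.1 gives
$$\rho^{L_j+q}<t_k\le C\chi^{k-k_j}\rho^{L_j}.$$
This bounds the length of the block and its exponents.

A complete block is a word $w$ of depth $q$. By Lemma 4.1, the numbers $\beta s_k/\rho^{L_j}$ for $k_j\le k\le k_{j+1}$ satisfy the model recursion and the inclusions (7) up to errors $O(\delta^{3/4})$. Thus the first of these numbers is within $O(\delta^{3/4})$ of each of the compact intervals whose intersection is $I(w)$. Only finitely many words are involved, so for small $\delta$ this intersection cannot be empty. The distance to a nonempty intersection of intervals is the largest of the distances to these intervals. □

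**Proposition 4.4.** *The radii in $(0,\delta]$ that are not tame have measure $O(\delta^{5/4})$.*

*Proof.* Suppose that the first step $K$ that is not tame lies in block $j$. By Lemma 4.3, there are at most $CN_q^j$ possibilities for the letters up to index $K$. For each of them, Lemma 4.2 shows that the radii with $|p_K|<t_K^{5/4}$ have measure at most
$$4t_K^{5/4}\le C(\delta\rho^{jq})^{5/4}.$$
By Lemma 3.1, the total measure is at most $C\delta^{5/4}\sum_{j\ge0}\rho^{jq/8}$. □

We can now prove the main result, which we state without the normalization of Section 2.

**Theorem 4.5.** *Let the anchors be non-collinear, let $\rho\in(0,1)$ and $\sigma\in(0,1/2)$, and let $a_j$ be a non-optimal anchor. Then its basin under Algorithm 2.1 satisfies*

$$\lim_{\delta\to0}\frac{\operatorname{vol}\{x\in\mathcal B_j:\|x-a_j\|\le\delta\}}{\operatorname{vol}\{x:\|x-a_j\|\le\delta\}}=\mu\{u\in\mathbb S:\ |R_j^Tu|<\omega_j\}>0.$$

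*The limit equals $\frac2\pi\arcsin(\omega_j/\|R_j\|)$ for $n=2$ and $\omega_j/\|R_j\|$ for $n=3$.*

*Proof.* Normalize as before. Let $g_\delta(u)$ be the proportion of radii $r\in(0,\delta]$ with $ru\in\mathcal B$, and put $z=R^Tu$. Since $R\neq0$ and $n\ge2$, the directions with $z\in Z\cup\{-1,1\}$ form a null set. We distinguish three cases for the others.

*Case 1: $|z|<1$.* Then $g_\delta(u)\to1$ by Lemma 4.1 and Proposition 4.4.

*Case 2: $z<-1$.* Then $F(ru)<0$ for small $r$, so $g_\delta(u)=0$ for small $\delta$.

*Case 3: $z>1$.* If $b(u)\le0$, then $g_\delta(u)=0$ for small $\delta$ by Lemma 2.4(b). Otherwise, take $y>0$ as in Lemma 3.2, say with $T^K(y)<0$, and start at $x^0=\rho^Lyu/\beta(u)$. The model orbit avoids the endpoints of cells. Hence Lemmas 2.3 and 2.4(a) show inductively that
$$\beta(u)\rho^{-L}x^k\to T^k(y)\,u\qquad(0\le k\le K)$$
as the integer $L$ tends to infinity. Since $f'(0;-u)=1-z<0$, the point $x^0$ escapes for large $L$. Dominated convergence with respect to $y\in(0,1]$ gives $g_\delta(u)\to0$ along the geometric sequence $\delta=\rho^L/\beta(u)$, and therefore for $\delta\to0$.

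These limits remain the same if the radii are weighted by the probability density $nr^{n-1}/\delta^n\le n/\delta$. Integration over $\mathbb S$ proves the formula. The two special cases hold because the angle of $u$ is uniformly distributed for $n=2$, and each coordinate of $u$ is uniformly distributed on $[-1,1]$ for $n=3$. □

For an equilateral triangle in the plane with unit weights, $\|R_j\|=\sqrt3$, and the density is $\frac2\pi\arcsin(1/\sqrt3)\approx0.39$. In general, Chebyshev's inequality bounds the density from below by $1-\|R_j\|^2/(n\omega_j^2)$, so it is close to one if $n$ is large compared with $\|R_j\|^2/\omega_j^2$.

The theorem also identifies the level sets from which the method can safely be started.

**Corollary 4.6.** *Let $c^*$ be the least value of $f$ at a non-optimal anchor. Algorithm 2.1 stops at or converges to $x^*$ for almost every $x^0$ with $f(x^0)\le c$ if and only if $c\le c^*$.*

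*Proof.* If $c\le c^*$ and $x^0\notin A\cup\{x^*\}$, then $f(x^1)<c^*$, and Proposition 2.2 applies. If $c>c^*$, the level set contains a ball around a non-optimal anchor, and Theorem 4.5 applies. □

Our next result shows that a part of the basin of positive volume is interspersed with escaping points. Its assumption holds in particular for $\rho=1/2$.

**Theorem 4.7.** *In the setting of Theorem 4.5, assume $\sigma<\rho$. Then the points of $\mathcal B_j$ that are limits of starting points whose iterates fall below the value $f(a_j)$ form a set of positive volume. In particular, the boundary of $\mathcal B_j$ has positive volume.*

*Proof.* By (5), we have $u+W(0,u)=-R+\lambda(u)Hu$, and $f'(0;-R)=\|R\|-\|R\|^2<0$. Hence there is a set of directions $u$ of positive measure for which $z=R^Tu\in(-1,1)\setminus Z$, Lemma 3.3 applies, and

$$f'(0;\,u+W(0,u))<0. \tag{13}$$

Fix such a direction and a small $\delta$. Let $U\subset(0,\delta]$ be an interval whose set $E_0$ of tame radii has positive measure. We claim that $U$ contains an escaping radius. Then almost every tame radius is a limit of escaping radii, and the theorem follows from Proposition 4.4 by integration in polar coordinates.

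Call two radii a *splitting pair* if, for some $K$, their steps $0,\dots,K$ are tame and have the same letters, but their signs $e_{K+1}$ differ.

*Step 1: There is an escaping radius between the members of a splitting pair.* If $e_K=-1$, then (10) and $b_-<\rho\gamma_-$ would force $p_K>0$ for both members. Thus $e_K=+1$. By Lemma 4.2, the function $p_K/(t_Ks_K)$ is continuous between the two radii. Its values at the ends have opposite signs and modulus at least $t_K^{1/4}/s_K>1$. Hence it equals $1$ somewhere. For this radius, (8) and Lemma 4.1 give
$$x^{K+1}=t_Ks_K\big(u+W(0,u)+O(\delta^{3/4})\big).$$
So $F(x^{K+1})<0$ by (4) and (13).

*Step 2: $U$ contains a splitting pair.* Let $\eta>0$ be the least length of $I(w)$ for $w\in\mathcal W_q$. By Lemma 3.3, we can choose finitely many pairs $y'<y''$, independently of $\delta$, with two properties:

- Every subinterval of $J$ of length $\eta/4$ contains one of these pairs.
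- The members of each pair pass through the interiors of the same cells until $T$ maps them to opposite sides of zero.

Assume that $U$ contains no splitting pair. Suppose that we have a set $E_j\subset E_0$ of measure at least $2^{-j}|E_0|$ whose elements share the blocks $0,\dots,j-1$. They share the index $k_j$ and, by our assumption, the sign $e_{k_j}$. By Lemma 4.2, the function
$$y(r):=\beta s_{k_j}(r)/\rho^{L_j}$$
is defined and continuous on the convex hull of $E_j$.

If $y(E_j)$ has diameter less than $\eta/2$, then Lemma 4.3 allows at most two words as block $j$ of the elements of $E_j$. We select one of them to obtain $E_{j+1}$ with at least half the measure of $E_j$. In this case, Lemma 4.2 also gives $|E_j|\le C\rho^{L_j}\le C\delta4^{-j}$. So this case cannot occur for every $j$.

For some $j$, the range of $y$ is therefore an interval of length at least $\eta/2$, lying within $O(\delta^{3/4})$ of $J$. It contains one of the chosen pairs $y',y''$. By Lemma 4.1, the two corresponding runs follow the model orbits of $y'$ and $y''$, scaled by $\rho^{L_j}/\beta$, with relative error $O(\delta^{3/4})$ for the bounded number of steps required. These steps are tame because $|p_k|\asymp t_k$ for each of them. For small $\delta$, the two radii thus form a splitting pair, a contradiction. □

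If $f(a_j)=c^*$, then the escaping points in Theorem 4.7 lead to $x^*$. In this case, a set of failing starting points of positive volume lies in the closure of the successful ones.

## 5 Exact Line Search in the Plane

Under the Armijo rule, the line through the anchor and the current iterate hardly turns during a tame run. An exact line search turns it by a definite angle. We show that, for $n=2$, this destroys the basins.

In this section, $v\wedge w:=\det(v,w)$, and $\mathcal N(x)$ denotes the successor of $x\notin A\cup\{x^*\}$ under exact line search.

**Lemma 5.1.** *Let $n=2$. If $S\subset\mathbb R^2\setminus\{x^*\}$ is a null set, then so is $\mathcal N^{-1}(S)$.*

*Proof.* Normalize a non-optimal anchor to be $0$. If $\gamma(u)=0$, then $W(0,u)=-u-R\neq0$. By continuity, there is a direction $u$ for which both $\Lambda(0,u)$ and $W(0,u)$ are nonzero. In polar coordinates, the flow of $d$ is $\dot r=-\Lambda$, $\dot u=W$. Differentiating $d=-\Lambda u+rW$ along this flow, we find at $x=ru$ that
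$$x\wedge d(x)=r^2\,u\wedge W,\qquad d(x)\wedge d'(x)d(x)=2\Lambda^2\,u\wedge W+O(r).$$
Both left-hand sides are analytic on the connected set $\mathbb R^2\setminus A$ and do not vanish identically. Their zero sets are therefore null. The first of these sets contains $\mathcal N^{-1}(0)$, so the preimage of each non-optimal anchor is null.

By the implicit function theorem, the set where $\mathcal N(x)\notin A\cup\{x^*\}$ is open, and $\mathcal N$ is analytic there. It suffices to show that its Jacobian determinant does not vanish identically on any component. Otherwise, by the constant rank theorem, some nonempty open set would be covered by regular curves on each of which $\mathcal N$ has a constant value $y$. On such a curve, $d(x)$ is parallel to $y-x$ and orthogonal to $\nabla f(y)\ne0$. Hence the curve is a line segment, and $d$ is parallel to it. This gives $d\wedge d'd=0$ on an open set, a contradiction. □

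Normalize a non-optimal anchor again, and rotate so that $R=(-\kappa,0)^T$ with $\kappa>1$. Write $u(\theta):=(\cos\theta,\sin\theta)^T$. On the two intervals of $(0,2\pi)$ where $|\kappa\cos\theta|<1$, define
$$G(\theta):=\theta+\operatorname{sgn}(\sin\theta)\arccos(\kappa\cos\theta)\in(0,2\pi).$$
This map is expanding:

$$G'(\theta)=1+\frac{\kappa|\sin\theta|}{\sqrt{1-\kappa^2\cos^2\theta}}\ge1+\kappa>2. \tag{14}$$

**Lemma 5.2.** *Suppose that an infinite sequence $x^k=r_ku(\theta_k)$ of exact line search iterates converges to $0$. Then $\limsup|\kappa\cos\theta_k|<1$ and $\theta_{k+1}-G(\theta_k)\to0$.*

*Proof.* Write $u_k:=u(\theta_k)$, and let $\Lambda_k,W_k$ be the values of $\Lambda,W$ at $(r_k,u_k)$. Since $F(x^k)>0$, we have $\gamma(u_k)\ge-O(r_k)$, and hence $\Lambda_k\ge-Cr_k$.

We first show that $\liminf\gamma(u_k)>0$. Otherwise, a subsequence of $u_k$ tends to some $u$ with $\gamma(u)=0$. Fix $\eta\in(0,1)$ with $\eta C\le1/2$. The positive stepsize $\eta r_k/(r_k+\eta\Lambda_k)$ leads to the point
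$$s\,(u_k+\eta W_k),\qquad s=\frac{r_k^2}{r_k+\eta\Lambda_k}\in(0,2r_k].$$
Along the subsequence, $u_k+\eta W_k\to(1-\eta)u-\eta R$. By convexity, $f'(0;\cdot)$ is at most $\eta(\kappa-\kappa^2)<0$ at this limit. So exact line search would give $F(x^{k+1})<0$, a contradiction.

Now let $(u(\theta),v)$ be an accumulation point of $(u_k,u_{k+1})$. Since $\lambda(u(\theta))>0$, the condition $\nabla f(x^{k+1})^Td(x^k)=0$ yields $v^Tu(\theta)=\kappa\cos\theta$. Hence $v=u(\theta\pm\psi)$ with $\psi=\arccos(\kappa\cos\theta)$, and
$$0<\gamma(v)=\sin\psi\,(\sin\psi\pm\kappa\sin\theta).$$
Thus $\sin\psi>0$. Since $\kappa^2\sin^2\theta=\sin^2\psi+\kappa^2-1>\sin^2\psi$, the sign must be that of $\sin\theta$. Therefore $v=u(G(\theta))$, and both claims follow by compactness. □

**Theorem 5.3.** *Let $n=2$, and let the anchors be non-collinear. For almost every starting point, Newton's method with exact line search stops at or converges to $x^*$.*

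*Proof.* Consider a normalized non-optimal anchor. For $\varepsilon\in(0,1)$, let $K_\varepsilon$ be the union of the two compact intervals where $|\kappa\cos\theta|\le1-\varepsilon$. Consecutive iterates $ru$ and $r'u'$, with $u=u(\theta)$ and $u'=u(\theta')$, satisfy
$$\big(u'+\nabla h(r'u')\big)^Td=0,\qquad r'\,u'\wedge d=r^2\,u\wedge W,$$
where $d=-\Lambda u+rW$. For $r=0$ and $\theta\in K_\varepsilon$, a solution is $(r',\theta')=(0,G(\theta))$. The Jacobian determinant with respect to $(r',\theta')$ has modulus $\lambda(u)^2(1-\kappa^2\cos^2\theta)>0$ there. Hence, for small $\delta$, there is a smooth, locally unique solution $(r',\theta')=\Phi(r,\theta)$ on $Q:=[0,\delta]\times K_\varepsilon$. It satisfies
$$\frac{\partial r'}{\partial r},\ \frac{\partial r'}{\partial\theta}=O(\delta),\qquad\frac{\partial\theta'}{\partial r}=O(1),\qquad\frac{\partial\theta'}{\partial\theta}=G'(\theta)+O(\delta).$$

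Fix $\nu\in(2,1+\kappa)$. By (14), we can choose $\eta>0$ and then $\delta$ so small that the following holds. If two points in the same component of $Q$ have coordinate differences with $|\Delta r|\le\eta|\Delta\theta|$, then their images satisfy
$$|\Delta\theta'|\ge\nu|\Delta\theta|,\qquad|\Delta r'|\le\eta|\Delta\theta'|.$$
We also take $\delta<\|x^*\|$.

Let $\Gamma_\varepsilon$ be the closed set of points whose $\Phi$-orbits stay in $Q$. For a fixed initial radius, the initial angles of those orbits that visit a given sequence of $k$ components form a set of diameter at most $2\pi\nu^{-k}$. There are $2^k$ such sequences. Letting $k\to\infty$ and applying Fubini's theorem, we see that $\Gamma_\varepsilon$ is null.

By Lemma 5.2 and local uniqueness, every infinite sequence converging to the anchor eventually enters one of the countably many sets $\Gamma_{1/i}$. By Proposition 2.2, every unsuccessful run therefore meets a fixed null set, which consists of the non-optimal anchors and their sets $\Gamma_{1/i}$. Repeated application of Lemma 5.1 completes the proof. □

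## 6 Final Remarks

The initialization in [8] excludes a set of failures of positive volume in every non-collinear instance, and no choice of the Armijo parameters can replace it. Theorems 4.5 and 4.7 use only the local form of $f$. They therefore hold for any convex function $\|x\|+h(x)$ with $h$ smooth near the origin, $\|\nabla h(0)\|>1$ and $\nabla^2h(0)$ positive definite.

We do not know whether Theorem 5.3 remains true for $n\ge3$, where the limiting map on directions depends on $H$. Our proofs also do not cover the nonmonotone Armijo rule used in the experiments of [8].
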